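\documentclass[]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\kk}{\mathbf{k}}

\title{\LARGE \bf Two Smooth Critics per Automaton State Certify Near-Optimal Co-Safe Temporal Logic Control of Control-Affine Systems with a Nonvanishing Input Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate dynamic programming certifies a temporal logic controller with one smooth approximation of the value function, or critic, per automaton state. Such a certificate need not exist, and the general constructions that replace it use as many smooth pieces as a covering argument produces. We show that two are enough in every dimension. We consider locally Lipschitz control-affine systems with a nowhere vanishing input direction, a closed convex input set with nonempty interior, and a positive, locally Lipschitz running cost that is convex in the input. Take a syntactically co-safe formula and a compact set of states from which it can be satisfied by visiting the interiors of its regions. Then two smooth critics per automaton state certify both the formula and any continuous cost bound strictly above the optimal cost. The controller adds one bit to the automaton and tolerates small model and measurement errors. For compact input sets, we also show that every globally asymptotically controllable system in this class has a control Lyapunov function that is, away from the origin, the minimum of two smooth functions. One critic is not enough, and without the input direction no dimension-independent number is. The results concern existence and give no bound on the complexity of the critics.
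\end{abstract}

\section{Introduction}
A syntactically co-safe linear temporal logic (scLTL) formula can be translated into a finite state automaton (FSA) \cite{KV,BeltaBook}. Composing the FSA with a plant turns optimal control under the formula into a reachability problem for a hybrid system. This problem can be addressed without a finite abstraction, by approximating the solution of a Hamilton-Jacobi-Bellman equation \cite{Papusha} and proving correctness with a hybrid barrier certificate \cite{Bisoffi}.

Cohen and Belta \cite{CB} joined these two steps. They showed that the value functions of a sequence of reach-avoid problems yield a barrier certificate, and they learned these functions online with one smooth critic for each problem. Their guarantee requires continuously differentiable value functions and a sufficiently small approximation error, and they identify the inability to check their sufficient conditions as a limitation. Behind this limitation lies a question of existence. A smooth critic induces a continuous feedback, and the region of attraction of an equilibrium under such a feedback is contractible, so it cannot surround an obstacle \cite{SontagBook,KR}. Disjunctions in the formula cause a similar failure (Sec.~\ref{sec:examples}). Adding basis functions does not help. One would like to know the smallest change to the architecture after which a checkable, nearly optimal certificate exists whenever the task is feasible.

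The same question arises in stabilization. A control-affine system has a smooth control Lyapunov function (CLF) only if it can be stabilized by a feedback that is continuous away from the origin \cite{Artstein}. Every asymptotically controllable system has a continuous CLF \cite{Sontag83,CLSS}, and even a semiconcave one \cite{Rifford}, which is locally an infimum of a possibly infinite family of smooth functions. Such systems also admit patchy feedbacks \cite{AB99}, robust hybrid feedbacks \cite{Prieur,PGT} and smooth patchy CLFs \cite{GPT}, and nearly optimal patchy feedbacks are constructed in \cite{AB07,BP}. These are the closest general results. In them the number of patches or logic modes comes from a covering argument, and it depends on the system, the domain and the accuracy. Likewise, the approximations of semiconcave functions in \cite{Kunisch} use minima of a growing number of smooth functions.

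For particular systems a few modes are known to be enough. Examples include obstacle avoidance \cite{SMTT}, the nonholonomic integrator \cite{HM}, and systems for which a synergistic family of Lyapunov functions has been found \cite{MST}. Hysteresis between two learned policies is used in \cite{HyRL}. To our knowledge, no converse theorem bounds the number of modes by a constant for a general class of underactuated systems.

In this paper we prove such a theorem, with the constant two. Our structural hypothesis is that some continuous combination of the input vector fields never vanishes. It is weaker than the full column rank condition of \cite{CB}. The input set and the running cost satisfy the convexity, positivity and regularity conditions of Assumption~\ref{as:convex}. Under these hypotheses we show the following.
\begin{enumerate}
\item Fix an accuracy and compact bounds on the state, input and cost. There are two smooth feedback laws such that \emph{every} trajectory within these bounds can be followed to that accuracy, up to a change of time and at no greater cost, by switching between them (Theorem~\ref{thm:pair}).
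\item On every compact set of feasible initial states, two smooth critics per FSA state certify an scLTL formula and any continuous bound strictly above the optimal cost of the whole task (Theorem~\ref{thm:main}). Feasibility refers to visiting the interiors of the regions. The value function may be discontinuous.
\item If the input set is compact and the system is globally asymptotically controllable, it has a CLF that is the minimum of two smooth functions away from the origin. One bit of hysteresis then stabilizes it (Corollary~\ref{cor:clf}).
\end{enumerate}

The first result is the key step. Levitt and Sussmann \cite{LS} showed that every connected manifold carries a controllable pair of vector fields. Our pair must consist of velocities of a given, possibly underactuated, system and must preserve cost. We store each required velocity on thin slabs, in the spirit of the thin channels used to approximate Finsler metrics \cite{BBF}. The new ingredient is an ordering of the two feedback laws, which keeps each new slab from blocking the motions stored earlier. We also use extremal aiming \cite{KS}, the smoothing of Lipschitz Lyapunov functions \cite{Wilson,LSW}, and the idea of surrounding open-loop trajectories by patches \cite{AB99}.

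Section~\ref{sec:prelim} collects background, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:hybrid} defines the certificates and shows that they are sound. The feedback laws are constructed in Section~\ref{sec:pair} and the critics in Section~\ref{sec:critics}. Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ and $\bar B(x,\rho)$ for open and closed balls, and $\Int$ and $\co$ for interior and convex hull. Gradients are row vectors, and smooth means $C^\infty$. A family of subsets of an open set $\Omega$ is \emph{locally finite} if each compact subset of $\Omega$ meets only finitely many of them.

\subsection{Specifications}
An scLTL formula $\phi$ over a finite set $O$ of observations is represented by an FSA $(S,s_0,O,p,S_f)$ that accepts its good prefixes \cite{KV,BeltaBook}. Here $S$ is the finite state set, $p$ is a partial transition function, and $S_f$ is the accepting set. We assume $s_0\notin S_f$. As in \cite{CB}, each state $s$ comes with a set $\bar O_s\subset O$ of observations that are forbidden at $s$.

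\subsection{Relaxation and Control Lyapunov Functions}
We use two classical results. The first is the relaxation theorem \cite[Ch.~2]{AC}. Let $X_1,X_2$ be locally Lipschitz vector fields on an open set, and consider
\begin{equation}\label{eq:mixed}
y'=\alpha_1X_1(y)+\alpha_2X_2(y),\quad \alpha_i\ge0,\quad \alpha_1+\alpha_2\le1.
\end{equation}
We call a solution on a compact interval a \emph{mixed trajectory} if $\alpha(\cdot)$ is measurable. We call it a \emph{switched trajectory} if $\alpha(\cdot)$ is piecewise constant with values $(1,0)$, $(0,1)$ and $(0,0)$. Every mixed trajectory is a uniform limit of switched trajectories with the same initial state.

The second concerns a locally Lipschitz control-affine system on $\R^n$ with a compact convex input set. It is \emph{globally asymptotically controllable} if there is a class $\mathcal{KL}$ function $\beta$ such that from every state some trajectory satisfies $\|x(t)\|\le\beta(\|x(0)\|,t)$. In that case there are continuous positive definite functions $V$ and $W$, with $V$ radially unbounded, such that from every state some trajectory satisfies
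\begin{equation}\label{eq:clf}
V(x(t))+\int_0^tW(x(\tau))\,d\tau\le V(x(0)),\quad t\ge0.
\end{equation}
See \cite{Sontag83,CLSS}, and \cite[Ch.~4]{CLSW} for the passage from the infinitesimal to the integral form.

\section{Problem Formulation}\label{sec:problem}
On an open set $\Omega\subset\R^n$, consider the system
\begin{equation}\label{eq:dyn}
\dot x=F(x,u)\triangleq f(x)+g(x)u,\quad u\in U\subset\R^m,
\end{equation}
with bounded measurable inputs. The \emph{cost} of a trajectory is $\int r(x,u)\,dt$.

\begin{assumption}\label{as:convex}
The maps $f$ and $g$ are locally Lipschitz. The set $U$ is closed and convex, with nonempty interior. The running cost $r:\Omega\times U\to\R_{>0}$ is locally Lipschitz and is convex in $u$.
\end{assumption}

\begin{assumption}\label{as:g}
There is a continuous map $e_0:\Omega\to\R^m$ such that $g(x)e_0(x)\ne0$ for all $x\in\Omega$.
\end{assumption}

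Assumption~\ref{as:convex} allows $U=\R^m$, minimum time problems, and costs $Q(x)+u^TRu$ with $Q>0$, where $Q$ may contain a barrier term that diverges on $\partial\Omega$. Assumption~\ref{as:g} holds whenever one column of $g$ has no zeros.

Each $o\in O$ labels a closed region of interest $\mathcal R_o\subset\R^n$. The plant states permitted at $s\in S$ form the open set $\mathcal X_s\triangleq\Omega\setminus\bigcup_{o\in\bar O_s}\mathcal R_o$.

\begin{definition}[Execution]
An \emph{execution} is a trajectory of \eqref{eq:dyn} on a compact interval, together with an FSA state that jumps finitely many times. While the FSA is in state $s$, the plant must be in $\mathcal X_s$. A jump from $s$ to $p(s,o)$ may be taken when $x\in\Int(\mathcal R_o)\cap\mathcal X_{p(s,o)}$. The execution is \emph{accepting} if it ends in $S_f$.
\end{definition}

As in \cite{CB}, passing through a region does not force a jump. Unlike \cite{CB}, we take jumps only in the interior of a region, so that they can be confirmed from inexact measurements. Let $V^*(x)\in[0,\infty]$ be the infimum of the costs of accepting executions from $(x,s_0)$. All constraints are open, so $V^*$ is upper semicontinuous. On a compact set where it is finite, it is therefore the pointwise infimum of the continuous functions $\bar V>V^*$. If it is continuous there, one can take $\bar V=V^*+\epsilon$.

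\begin{problem}\label{prob:main}
Let $K\subset\mathcal X_{s_0}$ be compact, and let $\bar V:K\to\R$ be continuous with $\bar V>V^*$. Using as few smooth functions per FSA state as possible, find a controller and a certificate showing that, from each $x\in K$, the closed loop produces an accepting execution of cost less than $\bar V(x)$.
\end{problem}

\section{Hybrid Systems Formulation}\label{sec:hybrid}
A controller with $N$ critics per FSA state has \emph{modes} $q=(s,i)\in S\times\{1,\dots,N\}$. A mode is accepting if $s\in S_f$. The controller may move from $q$ to $q'=(s',i')$ on an open \emph{guard} $\mathcal G_{qq'}$. This guard is $\mathcal X_s$ if $s'=s$, and otherwise it is
\[
\mathcal G_{qq'}\triangleq\mathcal X_s\cap\mathcal X_{s'}\cap\bigcup_{o:\,p(s,o)=s'}\Int(\mathcal R_o).
\]
The next definition combines the decrease conditions of a hybrid barrier certificate \cite{Bisoffi} with the switching rule of \cite{MST}.

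\begin{definition}[Certificate]\label{def:cert}
An \emph{$N$-critic certificate} consists of $C^1$ critics $V_q:\Omega\to\R_{\ge0}$, continuous actors $k_q:\Omega\to U$ and a level $\bar c>0$. We require $V_q\equiv0$ for accepting modes. For every other mode $q=(s,i)$, the set $Z_q\triangleq\{V_q\le\bar c\}$ must be a compact subset of $\mathcal X_s$, and each $x\in Z_q$ must satisfy at least one of
\begin{subequations}
\begin{align}
&\Delta_q(x)\triangleq\nabla V_q(x)F(x,k_q(x))+r(x,k_q(x))<0,\label{eq:flow}\\
&x\in\mathcal G_{qq'}\text{ and }V_{q'}(x)<V_q(x)\text{ for some }q'.\label{eq:jump}
\end{align}
\end{subequations}
\end{definition}

Thus the Bellman error $\Delta_q$ must be negative wherever no lower critic is available. The definition does not refer to $V^*$.

By compactness there is $\delta>0$ such that, for nonaccepting $q$ and $x\in Z_q$, either $\Delta_q(x)\le-\delta$ or the set
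\[
\mathcal J(x,q)\triangleq\{q':B(x,\delta)\subset\mathcal G_{qq'},\ V_{q'}(x)\le V_q(x)-\delta\}
\]
is nonempty. The controller acts at periodic sampling instants. It reads a measurement $\hat x$ and replaces $q$ by an element of $\mathcal J(\hat x,q)$ for as long as this set is nonempty. It stops if $q$ is accepting, and otherwise holds $u=k_q(\hat x)$ until the next sample. The following proposition is the usual Lyapunov argument.

\begin{proposition}\label{prop:sound}
Let Assumption~\ref{as:convex} hold, and fix a certificate and $c<\bar c$. There is $\rho>0$ with the following property. Suppose that the sampling period, the measurement errors and an additive disturbance in \eqref{eq:dyn} are all at most $\rho$. Then from any $(x,q)$ with $V_q(x)\le c$, the closed loop produces an accepting execution of cost at most $V_q(x)$. Its duration plus its number of jumps is at most $2c/\delta$.
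\end{proposition}

\begin{proof}
Suppose that $q$ is not accepting and $V_q(x)\le c$ at a sampling instant. The compact set $\{V_q\le c\}$ lies in $\Int(Z_q)$, so $\hat x\in Z_q$ for small $\rho$. If $q'\in\mathcal J(\hat x,q)$ and $\rho$ is small, then $x\in\mathcal G_{qq'}$ and $V_{q'}(x)\le V_q(x)-\delta/2$. If $\mathcal J(\hat x,q)$ is empty, then $\Delta_q(\hat x)\le-\delta$. Until the next sample the state stays within $O(\rho)$ of $\hat x$, so uniform continuity gives $\dot V_q+r\le-\delta/2$.

By induction, $V_q$ plus the accumulated cost plus $\delta(t+j)/2$ never increases, where $j$ counts jumps. Hence the state stays in $Z_q\subset\mathcal X_s$. Since $V_q\ge0$, an accepting mode is reached within the stated bounds.
\end{proof}

\section{Approximation by Two Feedback Laws}\label{sec:pair}
For a fixed feedback, \eqref{eq:flow} is a linear inequality in the gradient, so it survives taking minima and smoothing. All pieces of a certificate that use the same feedback can therefore be merged into one critic. In this section we reduce the number of feedback laws to two. Assumptions~\ref{as:convex} and~\ref{as:g} are in force throughout.

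\subsection{System Transformation}
We parametrize trajectories by their accumulated cost. System \eqref{eq:dyn} becomes
\begin{equation}\label{eq:X}
x'=X(x,u)\triangleq F(x,u)/r(x,u),
\end{equation}
and cost becomes duration. A \emph{pair} $\kk=(k_1,k_2)$ consists of two smooth maps $\Omega\to U$. Its mixed and switched trajectories are those of \eqref{eq:mixed} with $X_i(x)\triangleq X(x,k_i(x))$. Deleting the pauses from a switched trajectory and undoing the change of time gives a trajectory of \eqref{eq:dyn} that alternates between $k_1$ and $k_2$. Its cost is at most the duration of the switched trajectory.

\begin{definition}[Imitation]\label{def:imitate}
A pair \emph{imitates} $(x,v)\in\Omega\times\R^n$ with accuracy $\eta$ if there are $h\in(0,\eta)$ and a mixed trajectory $y:[0,h]\to B(x,\eta)$ such that
\[
y(0)=x,\qquad\|y(h)-x-hv\|<\eta h.
\]
It imitates a set if it imitates each element.
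\end{definition}

For fixed $h$ and $\alpha(\cdot)$, these conditions are open in $(x,v)$. Hence finitely many choices of $(h,\alpha)$ serve any imitated compact set. Every pair imitates $(x,0)$ with every accuracy. The following lemma shows that imitation of velocities implies tracking of trajectories.

\begin{lemma}\label{lem:track}
Let $A$ be a compact metric space. Let $Y:\Omega\times A\to\R^n$ be continuous, and locally Lipschitz in $x$ uniformly on $A$. Let $K,K'\subset\Omega$ be compact with $K\subset\Int(K')$, and let $\bar T,\epsilon>0$. There is $\eta>0$ with the following property. Suppose that a pair imitates $\{(x,Y(x,a)):x\in K',a\in A\}$ with accuracy $\eta$. Then for every solution $x:[0,T]\to K$ of $x'\in\co Y(x,A)$ with $T\le\bar T$, the pair has a mixed trajectory $y$ with $y(0)=x(0)$ and $\|y-x\|<\epsilon$ on $[0,T]$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon,\eta\le1$ and that $K'$ contains the $\epsilon$-neighborhood of $K$. Let $M$ be a bound and $L$ a Lipschitz constant for $Y$ on $K'$. Suppose that $y$ has been built up to time $t<T$ and that $d\triangleq y(t)-x(t)$ satisfies $\|d\|\le\epsilon/2$. Choose $v\in Y(y(t),A)$ minimizing $d^Tv$, and append a trajectory of duration $h$ that imitates $(y(t),v)$.

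For almost every $\tau\in[t,t+h]\cap[0,T]$, the vector $x'(\tau)$ is within $L(\|d\|+M\eta)$ of $\co Y(y(t),A)$. Therefore
\[
d^T(v-x'(\tau))\le L\|d\|(\|d\|+M\eta).
\]
If $t+h\le T$, the next difference $d^+$ thus satisfies
\[
\|d^+\|^2\le(1+2Lh)\|d\|^2+C\eta h,
\]
where $C=2(LM+1)+(2M+1)^2$. It follows that $\|d\|^2\le C\eta\bar Te^{2L\bar T}$ at every node. Between nodes, $\|y-x\|\le\|d\|+(1+M)\eta$. For small $\eta$, independent of the pair, these bounds keep $\|d\|\le\epsilon/2$ and $\|y-x\|<\epsilon$. The durations $h$ can be drawn from a finite set, so time $T$ is reached in finitely many steps.
\end{proof}

\subsection{The Initial Pair}
At states where all velocities are collinear, only the two extreme ones matter. We treat these states first.

\begin{lemma}\label{lem:init}
Let $(K_j)$ be a locally finite family of compact subsets of $\Omega$, let $U_j\subset U$ be compact, and let $\eta_j>0$. There is a pair $\kk^0$ such that $G\triangleq g\,(k_1^0-k_2^0)$ has no zeros and the following holds. If $(x,u)\in K_j\times U_j$ and $F(x,U)\subset\R G(x)$, then $\kk^0$ imitates $(x,X(x,u))$ with accuracy $\eta_j$.
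\end{lemma}

\begin{proof}
Put $w=ge_0/\|ge_0\|$ and $\lambda(x,u)=w(x)^TX(x,u)$. Let $P(x)$ be the set of $(u_1,u_2)\in U^2$ such that
\begin{subequations}
\begin{align}
w(x)^Tg(x)(u_1-u_2)&>0,\label{eq:P0}\\
\max\{0,\lambda(x,u_1)\}&>\lambda(x,u)-\eta_j,\label{eq:P1}\\
\min\{0,\lambda(x,u_2)\}&<\lambda(x,u)+\eta_j\label{eq:P2}
\end{align}
\end{subequations}
whenever $x\in K_j$ and $u\in U_j$. Condition \eqref{eq:P1} is either vacuous or of the form $w^TF(x,u_1)>\beta_1r(x,u_1)$ with $\beta_1\ge0$. Condition \eqref{eq:P2} is either vacuous or of the form $w^TF(x,u_2)<-\beta_2r(x,u_2)$ with $\beta_2\ge0$. Since $r$ is convex in $u$, the set $P(x)$ is convex.

Each of \eqref{eq:P1} and \eqref{eq:P2} has a solution, namely a maximizer or minimizer of $\lambda(x,\cdot)$ over the relevant sets $U_j$. By continuity, each has a solution in $\Int(U)$. If neither is vacuous, together they imply \eqref{eq:P0}. If one is vacuous, solve the other in $\Int(U)$, and obtain the remaining component by a small shift along $\pm e_0(x)$. So $P(x)$ is nonempty.

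An element of $P(x)$ belongs to $P(x')$ for all $x'$ near $x$, because the inequalities are strict and the $K_j$ are closed and locally finite. A partition of unity therefore gives a smooth selection $\kk^0(x)\in P(x)$. By \eqref{eq:P0}, $G$ has no zeros.

If $F(x,U)\subset\R G(x)$, then this line contains the range of $g(x)$ and is spanned by $w(x)$. Hence $X(x,u)=\lambda(x,u)w(x)$. By \eqref{eq:P1} and \eqref{eq:P2}, this vector is at distance less than $\eta_j$ from $\co\{0,X_1(x),X_2(x)\}$. A constant $\alpha$, applied for a short time, imitates it.
\end{proof}

\subsection{Adding a Velocity}
Fix $\kk^0$ as in Lemma~\ref{lem:init} and put $e\triangleq k_1^0-k_2^0$, so that $G=ge$. Call a pair \emph{ordered} if $k_1(x)-k_2(x)$ is a positive multiple of $e(x)$ for every $x$. The following proposition shows that an ordered pair can acquire a new velocity without losing the ones it has.

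\begin{proposition}\label{prop:insert}
Let $\bar x\in\Omega$ and $\bar u\in\Int(U)$ satisfy $F(\bar x,\bar u)\notin\R G(\bar x)$, and let $\eta>0$. There is $\rho\in(0,\eta)$ such that the set
\begin{equation}\label{eq:N}
\mathcal N\triangleq\bar B(\bar x,\rho/2)\times\bar B(X(\bar x,\bar u),\eta/4)
\end{equation}
has the following property. Let $\kk$ be any ordered pair that imitates finitely many compact sets, each with its own accuracy. Then some ordered pair, equal to $\kk$ outside $B(\bar x,\rho)$, imitates these sets with the same accuracies and imitates $\mathcal N$ with accuracy $\eta$.
\end{proposition}

\begin{proof}
Choose a row vector $\zeta$ with $\zeta F(\bar x,\bar u)=0$ and $\zeta G(\bar x)=1$. Put $a_1=\bar u+\beta e$ and $a_2=\bar u-\beta e$. Take $\beta>0$ small, and then $\rho$ small, so that $\bar B(\bar x,\rho)\subset\Omega$ and, on this ball,
\begin{equation}\label{eq:guide}
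\begin{gathered}
a_i\in U,\qquad\|X(\cdot,a_i)-X(\bar x,\bar u)\|<\eta/4,\\
\zeta G>0,\qquad\zeta F(\cdot,a_1)>0>\zeta F(\cdot,a_2).
\end{gathered}
\end{equation}
These choices do not involve $\kk$.

Let $\chi:\Omega\to[0,1]$ be smooth, supported in $B(\bar x,\rho)$ and equal to one on $B(\bar x,3\rho/4)$. For integers $\nu\ge3$, let $\theta_\nu:\R\to[0,1]$ be smooth, equal to one on $\nu^{-1}\mathbb Z$, and zero at distance $\nu^{-2}$ or more from that set. Define
\begin{equation}\label{eq:knu}
k_i^\nu(x)\triangleq k_i(x)+\chi(x)\,\theta_\nu(\zeta x)\,\big(a_i(x)-k_i(x)\big).
\end{equation}
Each $\kk^\nu$ is an ordered pair, and its fields $X_i^\nu$ are locally bounded uniformly in $\nu$. It agrees with $\kk$ outside the \emph{slabs}, which are the sets where $\zeta x$ is within $\nu^{-2}$ of a point of $\nu^{-1}\mathbb Z$.

We need two facts about a point $x\in B(\bar x,\rho)$. First, $\kk$ is ordered and $\zeta G>0$, so $\zeta F(x,k_1)>\zeta F(x,k_2)$. Since $r>0$,
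\begin{equation}\label{eq:order}
\zeta X_1(x)>0\quad\text{or}\quad\zeta X_2(x)<0.
\end{equation}
Second, $F(\cdot,k_i^\nu)$ is a convex combination of $F(\cdot,k_i)$ and $F(\cdot,a_i)$. By \eqref{eq:guide},
\begin{equation}\label{eq:cross}
\begin{aligned}
\zeta X_1(x)>0&\ \Longrightarrow\ \zeta X_1^\nu\ge c\ \text{ near }x,\\
\zeta X_2(x)<0&\ \Longrightarrow\ \zeta X_2^\nu\le-c\ \text{ near }x,
\end{aligned}
\end{equation}
where $c>0$ and the neighborhood do not depend on $\nu$.

Call $(x,v)$ \emph{$\gamma$-good} if some fixed neighborhood of it is imitated by $\kk^\nu$ with accuracy $\gamma$ for all large $\nu$. A compact set of $\gamma$-good points is imitated with accuracy $\gamma$ for all large $\nu$.

\emph{Step 1: every $(x,v)\in\mathcal N$ is $\eta$-good.} By \eqref{eq:order} and \eqref{eq:cross}, one of the fields $X_i^\nu$ carries every point near $x$ to a hyperplane $\zeta y\in\nu^{-1}\mathbb Z$ in time at most $1/(c\nu)$. On that hyperplane, inside $B(\bar x,3\rho/4)$, we have $k_i^\nu=a_i$. By \eqref{eq:guide}, exactly one convex combination of $X(\cdot,a_1)$ and $X(\cdot,a_2)$ is tangent to the hyperplane. This combination is Lipschitz and is within $\eta/2$ of $v$. Follow it until a small time $h$ that does not depend on $\nu$. The total displacement differs from $hv$ by at most $\eta h/2+O(1/\nu)$, which proves the claim.

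\emph{Step 2: $(x,X_i(x))$ is $\gamma$-good for all $x\in\Omega$, $i\in\{1,2\}$ and $\gamma>0$.} This is clear if $x\notin\supp\chi$. Otherwise, by \eqref{eq:order}, the numbers $\zeta X_1(x)$ and $\zeta X_2(x)$ are not both zero. So there is a constant $\alpha\in[0,1]$ for which $Y=\alpha X_1+(1-\alpha)X_2$ satisfies
\[
\|Y(x)-X_i(x)\|<\gamma/2,\qquad\zeta Y(x)\ne0.
\]
Suppose that $\zeta Y(x)>0$. Then $\zeta X_1(x)>0$, since otherwise \eqref{eq:order} would give $\zeta Y(x)\le0$. By \eqref{eq:cross}, after decreasing $c$, there is a ball around $x$ on which $\zeta Y\ge c$, $\zeta X_1^\nu\ge c$ and $\|Y-X_i(x)\|<\gamma/2$ for all $\nu$.

From a point near $x$, follow $Y$ outside the slabs and $X_1^\nu$ inside them, for a small time $h$ that does not depend on $\nu$. The coordinate $\zeta y$ increases at a rate between two positive constants. Hence this rule defines a mixed trajectory of $\kk^\nu$, which meets $O(\nu)$ slabs and spends time $O(\nu^{-2})$ in each. Its displacement differs from $hX_i(x)$ by at most $\gamma h/2+O(1/\nu)$, as required. If $\zeta Y(x)<0$, then $\zeta X_2(x)<0$, and we use $X_2^\nu$ in the slabs instead.

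\emph{Step 3: imitation of the given sets is preserved.} Let $\kk$ imitate a compact set $\mathcal M$. Cover $\mathcal M$ by finitely many compact pieces, each served by one choice of $(h,\alpha)$. The resulting trajectories lie in a compact set $K\subset\Omega$. They satisfy Definition~\ref{def:imitate} with a uniform margin $\epsilon>0$, in the sense that any curve with the same initial point that stays within $\epsilon$ satisfies the same inequalities. Apply Lemma~\ref{lem:track} to the fields $0,X_1,X_2$ and a compact neighborhood $K'$ of $K$. By Step 2, its hypothesis holds for $\kk^\nu$ when $\nu$ is large. Then $\kk^\nu$ imitates $\mathcal M$ with the original accuracy.

Steps 1 and 3 show that $\kk^\nu$ has the required properties for large $\nu$.
\end{proof}

\subsection{Approximation Result}
The following theorem shows that one pair can replace the whole input set. A single index $j$ suffices for temporal logic tasks. Countably many are needed for global stabilization.

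\begin{theorem}\label{thm:pair}
Let Assumptions~\ref{as:convex} and~\ref{as:g} hold. Let $(K_j)$ be a finite or countable, locally finite family of compact subsets of $\Omega$. Let $U_j\subset U$ be compact, and let $T_j,\epsilon_j>0$. There is a pair of smooth feedback laws with the following property. For every $j$ and every solution $x:[0,T]\to K_j$ of \eqref{eq:X} with $T\le T_j$ and input in $U_j$, there is a switched trajectory $y$ with $y(0)=x(0)$ and $\|y-x\|<\epsilon_j$ on $[0,T]$.
\end{theorem}

\begin{proof}
Choose a compact neighborhood $K_j'\subset\Omega$ of $K_j$ within distance $1/j$ of it. Let $\eta_j$ be given by Lemma~\ref{lem:track} for $Y=X$, $A=U_j$ and the data $K_j,K_j',T_j,\epsilon_j$. Decrease $\eta_j$ so that $\eta_j\le1/j$ and the closed $\eta_j$-neighborhood $K_j''$ of $K_j'$ lies in $\Omega$. The family $(K_j'')$ is locally finite. By Lemma~\ref{lem:track} and the relaxation theorem, it suffices to find a pair that imitates each compact set
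\[
\mathcal M_j\triangleq\{(x,X(x,u)):x\in K_j',\ u\in U_j\}
\]
with accuracy $\eta_j$.

Take $\kk^0$ from Lemma~\ref{lem:init} for $(K_j',U_j,\eta_j)$, and consider a point $(x,X(x,u))\in\mathcal M_j$. If $F(x,U)\subset\R G(x)$, then $\kk^0$ imitates a neighborhood of it. Otherwise the inputs $u'$ with $F(x,u')\in\R G(x)$ lie in a proper affine subspace. We can then choose $\bar u\in\Int(U)$ outside this subspace with $\|X(x,\bar u)-X(x,u)\|<\eta_j/4$. The set \eqref{eq:N} for $(x,\bar u,\eta_j)$ is a neighborhood of our point. Thus $\mathcal M_j$ is a finite union of compact pieces, each of which is either imitated by $\kk^0$ or contained in a set \eqref{eq:N} whose ball $B(\bar x,\rho)$ lies in $K_j''$.

List the pieces of the second kind, over all $j$, in a sequence. Starting from the ordered pair $\kk^0$, add them one at a time by Proposition~\ref{prop:insert}. At each step, preserve all pieces of the first kind and all pieces added earlier. This is possible because imitation of a piece of $\mathcal M_j$ depends only on the values of the pair on $K_j''$, so each step affects only finitely many pieces. Each compact subset of $\Omega$ is modified finitely often. The pairs therefore become stationary on compact sets, and their limit is a smooth pair that imitates every piece.
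\end{proof}

\section{Constructing the Critics}\label{sec:critics}
We now turn switched trajectories into certificates. Consider finitely many modes $q$, locally Lipschitz fields $X_q$ on $\Omega$, and open guards $\mathcal G_{qq'}$. A locally Lipschitz function $\psi$ \emph{descends along $X_q$ at $x$} if the essential supremum of $\nabla\psi\,X_q$ over some neighborhood of $x$ is less than $-1$. A family $(W_q)$ of locally Lipschitz functions \emph{makes progress at $(x,q)$} if $W_q$ descends along $X_q$ at $x$, or if $x\in\mathcal G_{qq'}$ and $W_{q'}(x)<W_q(x)$ for some $q'$. For $C^1$ functions and $X_q=X(\cdot,k_q)$, these alternatives are \eqref{eq:flow} and \eqref{eq:jump}.

Almost everywhere, the gradient of a finite minimum is the gradient of a member that attains it. Hence a finite minimum descends at $x$ if all members that attain it at $x$ do.

\subsection{Patches and Smoothing}
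A \emph{chain} is a finite sequence of integral curves $\gamma_l:[0,T_l]\to\Omega$ of fields $X_{q_l}$, $l=1,\dots,\ell$, with $T_l\ge0$ and $\gamma_l(T_l)=\gamma_{l+1}(0)\in\mathcal G_{q_lq_{l+1}}$ for $l<\ell$. The following lemma surrounds a chain by Lipschitz functions, which we call patches.

\begin{lemma}\label{lem:patch}
Given a chain, let $\Omega_l\subset\Omega$ be an open set containing $\gamma_l$, and let $E$ be an open set containing $\gamma_\ell(T_\ell)$. Let $b,c,c'\in\R$ satisfy $c+\sum_lT_l<c'$. There are Lipschitz functions $\psi_l:\R^n\to[c,\infty)$ such that $\psi_1(\gamma_1(0))<c'$, each $\{\psi_l\le b\}$ is a compact subset of $\Omega_l$, and at each point $y$ of this set one of the following holds:
\begin{enumerate}
\item $\psi_l$ descends along $X_{q_l}$ at $y$;
\item $l<\ell$, $y\in\mathcal G_{q_lq_{l+1}}$ and $\psi_{l+1}(y)<\psi_l(y)$;
\item $l=\ell$ and $y\in E$.
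\end{enumerate}
\end{lemma}

\begin{proof}
First let $\ell=1$, and write $\gamma,T,Y$ for $\gamma_1,T_1,X_{q_1}$. Choose $\kappa>1$ with $c+\kappa T<c'$. Choose $\rho>0$ so that $\bar B(\gamma(T),\rho)\subset E$ and the closed $2\rho$-neighborhood of $\gamma$ lies in $\Omega_1$. Let $L$ be a Lipschitz constant of $Y$ on that neighborhood. Take $C>0$ with $c+C\rho>b+1$, and put
\[
\psi(y)=\min_{0\le t\le T}\big\{c+\kappa(T-t)+Ce^{L(T-t)}\|y-\gamma(t)\|\big\}.
\]
This function is Lipschitz, $\psi\ge c$, and $\psi(\gamma(0))<c'$. If $\psi(y)<b+1$, then a minimizing $t$ satisfies $\|y-\gamma(t)\|<\rho$. In particular, $\{\psi\le b\}$ is a compact subset of $\Omega_1$.

If in addition $y\notin\bar B(\gamma(T),\rho)$, then $t<T$. The integral curve $y(\cdot)$ of $Y$ from $y$ satisfies $\|y(h)-\gamma(t+h)\|\le e^{Lh}\|y-\gamma(t)\|$ for small $h>0$. Hence $\psi(y(h))\le\psi(y)-\kappa h$. It follows that $\nabla\psi\,Y\le-\kappa$ almost everywhere on the open set $\{\psi<b+1\}\setminus\bar B(\gamma(T),\rho)$, which contains $\{\psi\le b\}\setminus E$.

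For general $\ell$, choose levels with $c_\ell=c$, $c_0=c'$ and $c_{l-1}>c_l+T_l$. Apply the case just proved for $l=\ell,\dots,1$, with levels $c_l$ and $c_{l-1}$. For $l<\ell$, use the terminal set $\mathcal G_{q_lq_{l+1}}\cap\{\psi_{l+1}<c_l\}$. It is open and contains $\gamma_l(T_l)$, and on it $\psi_{l+1}<c_l\le\psi_l$.
\end{proof}

The next lemma is a form of the smoothing argument of \cite{Wilson,LSW}.

\begin{lemma}\label{lem:smooth}
Let $(W_q)$ make progress at $(x,q)$ for all $x$ in a relatively closed set $D_q\subset\Omega$, for each $q$. For every continuous $\mu:\Omega\to\R_{>0}$ there are smooth functions $V_q$ with $|V_q-W_q|<\mu$ that make progress at the same points. Any $W_q$ that is already smooth may be kept.
\end{lemma}

\begin{proof}
Each of the two alternatives holds on an open set. So $D_q=A_q\cup A_q'$, with both sets closed in $\Omega$, where $W_q$ descends on $A_q$ and a jump is available on $A_q'$. On $A_q'$ the largest available decrease is positive and lower semicontinuous. After decreasing $\mu$, every $\mu$-approximation therefore retains the second alternative on $A_q'$.

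Fix $q$ and a locally finite smooth partition of unity $(\chi_j)$ with compact supports. The gradient of $W_q$ is locally bounded and $X_q$ is continuous. Hence there is $\beta_j>0$ such that every sufficiently fine mollification $W^j$ of $W_q$ satisfies $\nabla W^jX_q\le-1-\beta_j$ on $A_q\cap\supp\chi_j$. Put $V_q=\sum_j\chi_jW^j$. Since $\sum_j\nabla\chi_j=0$, on $A_q$ we have
\[
\nabla V_qX_q\le-1-\sum_j\chi_j\beta_j+\sum_j|W^j-W_q|\,|\nabla\chi_jX_q|.
\]
The first sum is a positive continuous function that does not depend on the mollifications. Choose them so fine that the second sum is smaller than the first and $|V_q-W_q|<\mu$.
\end{proof}

\subsection{Hybrid Barrier Certificate}
The following theorem, together with Proposition~\ref{prop:sound}, solves Problem~\ref{prob:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex} and~\ref{as:g} hold, and fix an scLTL formula. Let $K\subset\mathcal X_{s_0}$ be compact, and let $\bar V:K\to\R$ be continuous with $\bar V>V^*$. There is a two-critic certificate with smooth critics and actors such that
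\begin{equation}\label{eq:bound}
\min\{V_{(s_0,1)},V_{(s_0,2)}\}<\bar V<\bar c\quad\text{on }K.
\end{equation}
The same two actors serve all FSA states.
\end{theorem}

\begin{proof}
From each $x\in K$, choose an accepting execution of cost less than $\bar V(x)$. Stop it at its first accepting state and parametrize it by cost. The sets $\mathcal X_s$ and the guards are open. Hence the same input and jump instants, used in \eqref{eq:X}, give an accepting execution of the same cost from every nearby state.

Cover $K$ by finitely many compact neighborhoods on which this holds and the cost stays below $\bar V$. The resulting executions have states in a compact set $K_1$, inputs in a compact set $U_1$ and costs at most some $T_1$. There is also $\epsilon_1>0$ such that any curve within $\epsilon_1$ of one of them satisfies the same state constraints and guards at the same instants. Let $(k_1,k_2)$ be the pair from Theorem~\ref{thm:pair}, and put $k_{(s,i)}=k_i$.

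For $x\in K$, take the switched trajectory that follows its execution. Delete the pauses, and cut it at the switches and FSA jumps. We obtain a chain from $x$, of total duration less than $\bar V(x)$, whose modes $q_l=(s_l',i_l)$ are not accepting and satisfy $s_1'=s_0$. Its $l$th curve lies in $\mathcal X_{s_l'}$, and its endpoint lies in a guard $E$ leading to an accepting mode.

Put $\bar c=\max_K\bar V+1$. Apply Lemma~\ref{lem:patch} with $\Omega_l=\mathcal X_{s_l'}$, $b=\bar c+2$, $c'=\bar V(x)$ and a small $c>0$. The first patch is below $\bar V$ on a neighborhood of $x$ in $K$. Keep finitely many chains whose neighborhoods cover $K$. For a nonaccepting mode $q=(s,i)$, let $W_q$ be the minimum of $b$ and all retained patches of mode $q$. For accepting modes, put $W_q=0$ and $D_q=\emptyset$.

For nonaccepting $q$, the set $D_q\triangleq\{W_q\le\bar c+1\}$ is a compact subset of $\mathcal X_s$. Let $y\in D_q$. If every patch attaining $W_q(y)$ descends at $y$, then so does $W_q$. Otherwise one of these patches, $\psi_l$, satisfies alternative 2) or 3) of Lemma~\ref{lem:patch}. In case 2),
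\[
W_{q_{l+1}}(y)\le\psi_{l+1}(y)<\psi_l(y)=W_q(y),
\]
and $y$ lies in the corresponding guard. In case 3), $y$ lies in a guard leading to an accepting mode, and $W_q(y)>0$. Hence $(W_q)$ makes progress on the sets $D_q$.

Apply Lemma~\ref{lem:smooth} with a small constant $\mu<1$, keeping the zero functions. The resulting critics are nonnegative and satisfy \eqref{eq:bound}. For nonaccepting $q$, the set $\{V_q\le\bar c\}$ is a closed subset of $D_q$. Thus Definition~\ref{def:cert} holds.
\end{proof}

\begin{remark}
If $U=\R^m$ and $r=Q(x)+u^TRu$ with $R$ positive definite, each actor can be replaced by the greedy policy $-\frac12R^{-1}g^T\nabla V_q^T$. This policy is continuous and minimizes $\Delta_q$, so the critics alone determine a certified controller.
\end{remark}

\begin{remark}
Suppose that the drift is known only through an estimate with $\|f-\hat f\|\le\bar\epsilon$. Then \eqref{eq:flow} follows from
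\[
\nabla V_q(\hat f+gk_q)+r(\cdot,k_q)+\bar\epsilon\|\nabla V_q\|<0.
\]
Unlike the smallness condition in \cite[Thm.~3]{CB}, this test contains only known quantities. Because of the margin $\delta$ from Sec.~\ref{sec:hybrid}, the certificate of Theorem~\ref{thm:main} remains valid with this test in place of \eqref{eq:flow} once $\bar\epsilon$ is small enough.
\end{remark}

\subsection{Control Lyapunov Functions}
The construction is local, so it also applies on noncompact sets. The following theorem replaces a continuous function that can be decreased along trajectories by a minimum of two smooth functions.

\begin{theorem}\label{thm:reg}
Let Assumptions~\ref{as:convex} and~\ref{as:g} hold, and let $V:\Omega\to\R$ be continuous. Suppose that every neighborhood of every $x\in\Omega$ contains a trajectory from $x$ to some point $\tilde x$ with cost less than $V(x)-V(\tilde x)$. Then, for every continuous $\mu:\Omega\to\R_{>0}$, there are smooth functions $V_1,V_2:\Omega\to\R$ and $k_1,k_2:\Omega\to U$ such that $|\min\{V_1,V_2\}-V|<\mu$ and
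\begin{equation}\label{eq:reg}
\nabla V_i\,F(\cdot,k_i)+r(\cdot,k_i)<0\quad\text{wherever }V_i\le V_{3-i}.
\end{equation}
\end{theorem}

\begin{proof}
Choose a locally finite cover of $\Omega$ by open sets $\Omega^j$ with compact closures in $\Omega$, such that the oscillation of $V$ on $\Omega^j$ is less than $\frac12\inf_{\Omega^j}\mu$. Choose compact sets $C_j\subset\Omega^j$ that still cover $\Omega$. Each $x\in C_j$ has a trajectory in $\Omega^j$ as in the hypothesis. This property is open. As in the proof of Theorem~\ref{thm:main}, compactness gives data $K_j\subset\Omega^j$, $U_j$, $T_j$ and $\epsilon_j$ for Theorem~\ref{thm:pair}. We obtain one pair for which every $x\in C_j$ starts a chain in $\Omega^j$ that ends at some $\tilde x$ and has duration less than $V(x)-V(\tilde x)$. Here the modes are $1$ and $2$, and all guards equal $\Omega$.

Apply Lemma~\ref{lem:patch} inside $\Omega^j$ with $c'=V(x)$, with $c$ slightly above $V(\tilde x)$, with $E=\{V<c\}$, and with $b>\sup_{\Omega^j}V+1$. For each $j$, keep finitely many chains whose sets $\Omega^j\cap\{\psi_1<V\}$ cover $C_j$. Fix a smooth function $\hat V$ with $V<\hat V<V+1$. Let $W_i$ be the minimum of $\hat V$ and the retained patches of mode $i$, each patch being used only on its own set $\Omega^j$. Such a patch exceeds $\hat V$ outside a compact subset of $\Omega^j$, so $W_i$ is locally Lipschitz. It also exceeds $V(\tilde x)$, and hence exceeds $V-\mu/2$ on $\Omega^j$. Therefore
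\begin{equation}\label{eq:sandwich}
V-\mu/2<\min\{W_1,W_2\}<V.
\end{equation}

We check progress at an arbitrary $(y,i)$. If $W_i(y)>V(y)$, then $W_{3-i}(y)<W_i(y)$ by \eqref{eq:sandwich}. Otherwise $W_i(y)$ is not attained by $\hat V$. Nor is it attained by a patch satisfying alternative 3), since that would give $W_i(y)\ge c>V(y)$. Alternatives 1) and 2) then give progress as in the proof of Theorem~\ref{thm:main}.

Finally, apply Lemma~\ref{lem:smooth} with $D_i=\Omega$ and accuracy $\mu/2$. Where $V_i\le V_{3-i}$, no jump lowers the critic, so \eqref{eq:reg} holds.
\end{proof}

\begin{corollary}\label{cor:clf}
Let $f$ and $g$ be locally Lipschitz on $\R^n$, let $U$ be compact and convex with nonempty interior, and let Assumption~\ref{as:g} hold on $\Omega=\R^n\setminus\{0\}$. Suppose that \eqref{eq:dyn} is globally asymptotically controllable. Then there are smooth $V_1,V_2$, smooth $k_1,k_2$ with values in $U$, and a smooth $r=r(x)>0$, all defined on $\Omega$, that satisfy \eqref{eq:reg}. The function $\min\{V_1,V_2\}$, extended by zero at the origin, is continuous, positive definite and radially unbounded.

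Moreover, for some continuous $\delta:\Omega\to\R_{>0}$, the origin is stable for the hybrid system
\begin{equation}\label{eq:hyst}
\begin{aligned}
\dot x&=F(x,k_i(x)),&&V_i(x)\le V_{3-i}(x)+\delta(x),\\
i^+&=3-i,&&V_i(x)\ge V_{3-i}(x)+\delta(x),
\end{aligned}
\end{equation}
and every maximal solution tends to it, possibly in finite time.
\end{corollary}

\begin{proof}
Take $V$ and $W$ as in \eqref{eq:clf}, and a smooth $r$ with $0<r<W$ on $\Omega$. Theorem~\ref{thm:reg} with $\mu=V/2$ proves the first part.

The set where the inequality in \eqref{eq:reg} fails for $i$ is closed in $\Omega$, and $V_i-V_{3-i}>0$ on it. Choose a continuous $\delta$ with $0<\delta<V$ that is smaller than $V_i-V_{3-i}$ on this set, for both $i$. On the flow set of \eqref{eq:hyst} we then have $\dot V_i<-r$ and $V/2\le V_i\le5V/2$. Each jump lands in the flow set and lowers the current critic by at least $\delta(x)$. Hence $V(x(t))\le5V(x(0))$, which gives stability.

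Suppose that the current critic does not tend to zero along a maximal solution. Then the solution stays in a compact subset of $\Omega$. There $r$ and $\delta$ are bounded below, so the solution has finite duration and finitely many jumps. But every point of $\Omega\times\{1,2\}$ allows a flow or a jump, which contradicts maximality.
\end{proof}

\section{Examples}\label{sec:examples}
The examples below show that neither the number two nor Assumption~\ref{as:g} can be removed from Theorem~\ref{thm:main}. In each, the FSA has one nonaccepting state. We say that a certificate \emph{covers} $K$ if $\min_iV_{(s_0,i)}\le\bar c$ on $K$.

\paragraph*{One critic cannot be nearly optimal}
Let $\dot x=u$, $U=\R$ and $r=1+u^2$. Take $\phi=\Diamond(o_1\vee o_2)$ with regions $[1,2]$ and $[-2,-1]$, and let $K=[-1,1]$. Then $V^*=2(1-|x|)$ on $K$. No FSA jump is available on $K$, so a single critic $V$ covering $K$ satisfies $V'k+1+k^2<0$ there. This forces $|V'|>2$ on $K$. Hence $V>4$ at one endpoint of $K$, where $V^*=0$.

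With two critics, take $V_1(x)=(2+\epsilon)(1+\epsilon-x)$ for $x\le1$, and extend it to a positive smooth function that exceeds $\bar c$ on $[3/2,\infty)$. Put $V_2(x)=V_1(-x)$, $k_1=1$ and $k_2=-1$. This is a certificate, and its bound exceeds $V^*$ by $O(\epsilon)$ on $K$.

\paragraph*{One critic may not certify correctness}
Let $\dot x=x+u$, $U=[-1,1]$ and $r=1$. Use the same formula and the same $K$, with regions $[3,4]$ and $[-4,-3]$. Then $V^*$ is finite on $K$. Every continuous actor has an equilibrium in $K$, because $x+k(x)$ is nonpositive at $-1$ and nonnegative at $1$. At that point \eqref{eq:flow} fails, so no one-critic certificate covers $K$.

\paragraph*{Without Assumption~\ref{as:g} no fixed number suffices}
Let the state be $(z,P)\in\R^d\times\R^{d\times d}$ with $P\ne0$, and consider
\[
\dot z=Pu,\qquad\dot P=0,\qquad\|u\|\le1,\qquad r=1.
\]
Assumption~\ref{as:convex} holds, and the input matrix is never zero. Take $\phi=\Diamond o$, $\mathcal R_o=\{\|z\|\ge1\}$ and $K=\{(0,vv^T):\|v\|=1\}$. Then $V^*=1$ on $K$.

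Suppose that critics $V_1,\dots,V_N$ cover $K$. At $(0,vv^T)$ the smallest critic must satisfy \eqref{eq:flow}. All velocities there are multiples of $(v,0)$, so $\nabla_zV_i(0,vv^T)\,v\ne0$ for some $i$. Hence
\[
v\mapsto\big(\nabla_zV_i(0,vv^T)\,v\big)_{i=1}^N
\]
is a continuous odd map from the unit sphere of $\R^d$ to $\R^N\setminus\{0\}$. By the Borsuk-Ulam theorem, $N\ge d$.

\section{Conclusion and Future Work}\label{sec:conclusion}
Under Assumptions~\ref{as:convex} and~\ref{as:g}, two is the least number of smooth critics per FSA state that always suffices to certify an scLTL task, with any continuous cost bound above the optimum, on a compact set of feasible states. The number does not depend on the dimension, the obstacles or the accuracy. For compact input sets, the same construction shows that an asymptotically controllable system with a nonvanishing input direction has a CLF made of two smooth pieces and a stabilizer with one bit of memory.

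These are existence results. The construction uses thin slabs at many scales, and we have no bound on the number of basis functions, the switching rate or the noise margin that it entails. Extra critics may well be cheaper in practice. The Bellman error is controlled on one side only, which is what correctness and the cost bound require. We do not show that it can also be made uniformly small in absolute value, or that an online update law converges to a certificate. Quantitative bounds, such update laws, and extensions to general LTL formulas remain open.

\end{document}
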